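# Readout Dimension Bounds for Wide Contractive Tanh Reservoirs with Binary Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

The information dimension of a contractive Echo State Network (ESN) is at most input entropy divided by contraction, which suggests tuning reservoirs toward the stability boundary. We ask how much of this dimension a linear readout can use. We study tanh ESNs without leak, driven by binary inputs, in the limit of infinite width. The *readout dimension* is $d$ when the eigenvalues of the state second-moment operator have decay exponent $1+2/d$.

Consider random orthogonal or Gaussian reservoirs with zero bias, gain $g\le1$ and input scale $\sigma$, driven by fair bits. As $(g,\sigma)\to(1,0)$, the information dimension diverges. We prove that the readout dimension equals $4\theta/(4-3\theta)+o(1)$, where $\theta=\min\{1,\log(1-g)/\log\sigma\}$. It therefore has an asymptotic ceiling of four.

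The ceiling fails at suitable gains slightly above one. It also fails for designed reservoirs: for each $L<1$ we construct one with $\|W\|\le L$ that attains a Rényi-entropy upper bound for every stationary binary input. Neither dimension controls the other. For i.i.d. inputs and Gaussian noise, the readout dimension determines the minimax exponent for learning a bounded linear readout from one trajectory.

## 1 Introduction

An ESN maps the input history to a state, and only a linear function of that state is trained [7]. Singh, Nampalle and Raman [15] bound the information dimension of the stationary state law by $h(U)/|\chi|$, the input entropy rate divided by a contraction exponent. They derive a criticality principle: high-dimensional representations require weak contraction. They note that this dimension differs from the covariance effective dimension, and leave its connection to readout risk open. We ask: *does the dimension gained by weakening contraction reach the readout?*

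Recent work on the geometric side gives dimension formulas for overlapping analytic and affine systems [14, 8]. On the statistical side, infinitely wide reservoirs are described by recurrent kernels and mean-field equations [5, 3, 10]. The kernel spectrum of linear reservoirs is studied in [17]. Feedforward kernels have been analyzed through Hermite expansions [2], branching processes [9] and Walsh expansions [19], and we borrow these viewpoints. We know of no earlier determination of the spectral decay exponent of the recurrent tanh kernel near criticality.

**Why the spectrum is the relevant quantity.** Ridge regression depends on how the energy of the state is distributed among orthogonal directions. Stringer et al. [16] showed that a smooth code for a $d$-dimensional stimulus has eigenvalues decaying at least as fast as $k^{-1-2/d}$. Reading this exponent backwards assigns a dimension to any spectrum. If readouts could use all the dimension that contraction permits, the decay exponent would approach $1$ near criticality. For random tanh reservoirs with gain at most one, we show that it stays above $3/2-o(1)$.

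**Contributions (informal).** All results concern binary inputs, and the reservoirs are infinitely wide.

1. We find the largest readout dimension compatible with a given contraction, and attain it with a tanh ESN (Theorem 3.1).
2. Our main result gives the readout dimension of random zero-bias tanh reservoirs near the critical point (Theorem 4.2).
3. We show that the resulting ceiling requires gain at most one (Proposition 5.1).
4. For i.i.d. inputs, we convert readout dimension into minimax risk (Proposition 6.1).

Proofs are in Appendix A.

## 2 Setup: Wide Reservoirs as Kernels on Input Pasts

### 2.1 ESN model and state maps

Let $(U_t)$ be a stationary process on $\{-1,1\}$ with entropy rate $h(U)$. *Fair bits* are i.i.d. and uniform. Logarithms are natural. The reservoir is

$$x_{t+1}=\tanh(Wx_t+W_{\rm in}U_t+b),\qquad x_t\in\mathbb R^N. \tag{1}$$

If $\|W\|\le L<1$, the present state is a function $x(u)$ of the past $u=(u_{-1},u_{-2},\dots)$. Its normalized kernel is $N^{-1}\langle x(u),x(u')\rangle$.

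A *state map* is a map $X$ from pasts to the unit ball of a Hilbert space, with kernel $\kappa(u,u')=\langle X(u),X(u')\rangle$. It *fades at rate $L$* if, for some $R$,

$$\|X(u)-X(u')\|\le RL^n\quad\text{whenever }u,u'\text{ share their last }n\text{ symbols}.$$

A *wide reservoir* is a state map whose kernel is a pointwise limit of normalized kernels of (1). If the approximating networks satisfy $\|W\|\le L<1$, it fades at rate $L$ with $R=2$.

### 2.2 Two notions of dimension

Let $\mu$ be the law of $X$ under the input. We use the metric form of information dimension, which agrees with the grid definition in $\mathbb R^N$:

$$\dim_I(\mu)=\lim_{\varepsilon\downarrow0}\frac{\mathbb E[-\log\mu(B(X,\varepsilon))]}{\log(1/\varepsilon)}.$$

Let $C=\mathbb E[X\otimes X]$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Its nonzero eigenvalues are those of the integral operator with kernel $\kappa$.

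**Definition 2.1 (Readout dimension).** *With $q(D)=D/(D+2)$, put*

$$d_{\rm ro}=\inf\{D>0:\operatorname{tr}C^{q(D)}<\infty\}.$$

Equivalently, $1+2/d_{\rm ro}$ is the supremum of the exponents $a$ with $\lambda_k=O(k^{-a})$. The effective dimension considered in [15] satisfies, for $0<q<1$,

$$d_{\rm eff}(\lambda)=\operatorname{tr}\big(C(C+\lambda I)^{-1}\big)\le\lambda^{-q}\operatorname{tr}C^q. \tag{2}$$

## 3 Rényi–Contraction Bounds for the Readout Dimension

We first determine what contraction alone implies. Write $p_w$ for the probability of an input word $w$, and define

$$h_q(U)=\limsup_{n\to\infty}\frac{\log\sum_{|w|=n}p_w^q}{n(1-q)},\qquad d^*(U,L)=\inf\{D>0:h_{q(D)}(U)<D|\log L|\}.$$

Always $d^*(U,L)\le\log2/|\log L|$, with equality for fair bits.

**Theorem 3.1 (Sharp worst-case bound).** *Fix $L\in(0,1)$.*

*(i) Every state map that fades at rate $L$ satisfies $d_{\rm ro}\le d^*(U,L)$.*

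*(ii) There is a wide reservoir, obtained from networks (1) with $\|W\|\le L$, such that for every stationary binary input*

$$d_{\rm ro}=d^*(U,L)\qquad\text{and}\qquad\dim_I(\mu)=\frac{h(U)}{|\log L|}.$$

**Remark (earlier forms of the exponent).** For i.i.d. inputs, the critical $q$ solves $\sum_s(p_sL^2)^q=1$. This is the equation for the quantization dimension of a self-similar measure [4]. Related equations govern eigenvalue problems for such measures [13]. Part (i) is a direct analogue of those bounds.

The work is in (ii). A shift register with one neuron per word copies each signal to two successors, which costs operator norm at every step. Our construction stores the input almost linearly and applies a strong nonlinearity only once.

## 4 Exact Dimension Laws for Random Reservoirs

### 4.1 The wide limit

Fix a gain $g>0$ and an input scale $\sigma>0$. Let $b=0$, and let $W_{\rm in}$ have i.i.d. $\mathcal N(0,\sigma^2)$ entries. Independently, draw $W$ from either ensemble:

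- *orthogonal:* $W=gO$ with $O$ Haar distributed;
- *Gaussian:* i.i.d. $\mathcal N(0,g^2/N)$ entries.

Orthogonal reservoirs with $g<1$ satisfy the contractivity assumption of [15] with $L=g$. For Gaussian reservoirs, $g$ is the asymptotic spectral radius.

With $Z$ standard normal, define the usual mean-field variance $v$ and contraction exponent $\chi$ by

$$v=g^2\,\mathbb E\tanh^2(\sqrt vZ)+\sigma^2,\qquad e^{2\chi}=g^2\,\mathbb E\operatorname{sech}^4(\sqrt vZ). \tag{3}$$

The first equation has a unique solution, because its right side divided by $v$ decreases strictly from $\infty$ to $0$. If $g\le1$, then $\chi<0$.

**Proposition 4.1 (Limit kernel and its geometry).** *Assume $\chi<0$, and start (1) from zero $t$ steps in the past.*

*(i) As $N\to\infty$ in probability, and then $t\to\infty$, the normalized kernel converges pointwise. The limit $\kappa$ is deterministic and is the same for both ensembles.*

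*(ii) For orthogonal reservoirs with $g<1$, the limits can be exchanged. For each $\lambda>0$, the effective dimension of the normalized stationary state converges in probability to that of $\kappa$.*

*(iii) The state map of $\kappa$ fades at rate $e^\chi$, and $\dim_I(\mu)=h(U)/|\chi|$ for every stationary binary input.*

Part (i) is a version of the recurrent-kernel limit [5, 3], included for completeness.

### 4.2 The readout dimension near criticality

For $0<g\le1$ and $0<\sigma<1$, put

$$\theta=\min\Big\{1,\frac{\log(1-g)}{\log\sigma}\Big\},$$

with $\theta=1$ when $g=1$.

**Theorem 4.2 (Ceiling of four).** *Consider the wide random reservoir of Proposition 4.1 with $g\le1$.*

*(i) For fair bits, as $(g,\sigma)\to(1,0)$,*

$$\dim_I(\mu)\asymp\frac1{\max\{1-g,\sigma\}},\qquad d_{\rm ro}=\frac{4\theta}{4-3\theta}+o(1).$$

*(ii) For each $q\in(2/3,1)$ there is $\delta>0$ such that, if $g\ge1-\delta$ and $\sigma\le\delta$, every stationary binary input satisfies*

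$$\sum_k\Big(\frac{\lambda_k}{\operatorname{tr}C}\Big)^q\le3|\chi|^{q-1}.$$

*(iii) The supremum of $d_{\rm ro}$ over all $0<g\le1$, all $\sigma>0$ and all stationary binary inputs is finite.*

Part (ii) controls the spectrum at every rank. By (2), it gives $d_{\rm eff}(\lambda\operatorname{tr}C)\le3|\chi|^{q-1}\lambda^{-q}$ for all $\lambda>0$.

**Where the number four comes from.** The following count guides the proof. The reservoir remembers about $M\asymp1/|\chi|$ inputs. Over this time, the cubic part of $\tanh$ takes a fraction of order $v^2M$ of the energy of a feature and spreads it over about $M^2$ new orthogonal features. Repeating the step suggests

$$d_{\rm ro}\approx\frac{2\log M^2}{\log(1/(v^2M))}.$$

When $g\le1$, saturation limits the memory to $M\lesssim1/v$, and the ratio is asymptotically at most four.

The decay exponent $3/2$ also occurs in critical *linear* networks with independent noise at each neuron [6]. The mechanism here is different: with scalar input, the linear part of the kernel has geometrically decaying eigenvalues.

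## 5 A Limit to the Criticality Principle

Theorem 4.2 separates two effects of tuning. With fair bits, approaching $(g,\sigma)=(1,0)$ along any path with $g\le1$ sends the information dimension to infinity. The readout dimension depends on the path. It reaches its ceiling once $\sigma$ is comparable to $1-g$, and raising $g$ further toward one leaves its limit unchanged.

A gain slightly above one can offset saturation while keeping the wide limit stable.

**Proposition 5.1 (No ceiling above gain one).** *There is a sequence with $\sigma\to0$, $g-1\sim\sigma^{4/5}$ and $\chi<0$ along which the wide random reservoir, driven by fair bits, has $d_{\rm ro}\to\infty$.*

Theorems 3.1 and 4.2 also rule out a general comparison of the two dimensions.

**Corollary 5.2 (Neither dimension controls the other).** *Consider wide tanh reservoirs with $\|W\|\le L$ for some $L<1$, driven by i.i.d. binary inputs. There is a sequence of these with $\dim_I(\mu)\to\infty$ and $d_{\rm ro}\to0$. There is another with $\dim_I(\mu)\to0$ and $d_{\rm ro}\to\infty$.*

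## 6 Implications for Learning from One Trajectory

Write $X_t$ for the state at time $t$. A learner knows the state map and the input law, and observes the input together with

$$Y_t=\langle w_\star,X_t\rangle+\xi_t,\qquad 1\le t\le T.$$

The $\xi_t$ are i.i.d. standard normal and independent of the input. Let $\mathcal R_T$ be the minimax mean squared error, over $\|w_\star\|\le1$, for predicting $\langle w_\star,X\rangle$ on an independent input past.

**Proposition 6.1 (Minimax exponent).** *Suppose the input is i.i.d., the state map fades at some rate $L<1$, and $d_{\rm ro}>0$. Then*

$$\limsup_{T\to\infty}\frac{\log\mathcal R_T}{\log T}=-\frac{d_{\rm ro}+2}{2d_{\rm ro}+2}.$$

The proof reduces the dependent sample to standard regression bounds. For random reservoirs driven by fair bits with $0\le1-g\le\sigma\to0$, the exponent tends to $-3/5$. Substituting the information dimension would predict $-1/2$. The designed reservoirs of Theorem 3.1 do approach $-1/2$ as $L\to1$.

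## 7 Discussion, Limitations and Conclusion

The entropy–contraction formula of [15] gives the exact information dimension for both of our families of wide reservoirs. Their spectra nevertheless differ greatly, so the formula cannot by itself determine readout risk.

**Limitations.** *Width.* A finite network has finitely many nonzero eigenvalues. Our exponents describe the wide limit, and we give no rate of convergence in $N$. *Model.* Theorem 4.2 assumes binary input, zero bias, no leak and the tanh activation. We make no claim about its constant in other settings. *Range.* Four is the limiting value at the critical point. We prove that the supremum over all $g\le1$ and $\sigma>0$ is finite, but do not identify it. *Tasks.* Proposition 6.1 concerns targets that the reservoir represents exactly.

**Conclusion.** The worst-case readout dimension is governed by Rényi entropy divided by contraction. Near criticality, random tanh reservoirs with gain at most one fall far short of that bound, because the saturation that creates nonlinear features also shortens their memory.

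## A Proofs and Technical Details

### A.1 Preliminaries

Throughout, $0<q<1$. We write $K$ for absolute constants, $K_q$ for constants depending only on $q$, and $\preceq$ for the positive semidefinite order. On positive operators, $\operatorname{tr}(\cdot)^q$ is monotone, and [11]

$$\operatorname{tr}\Big(\sum_iC_i\Big)^q\le\sum_i\operatorname{tr}C_i^q. \tag{4}$$

**Lemma A.1 (Dimension from two-sided fading).** *Suppose $\|X(u)-X(u')\|\asymp L^n$ whenever the most recent disagreement of $u,u'$ is at lag $n$. Then $\dim_I(\mu)=h(U)/|\log L|$.*

*Proof.* The preimage of $B(X(u),\varepsilon)$ lies between two cylinders around $u$, both of depth $n=\log(1/\varepsilon)/|\log L|+O(1)$. Hence $\mathbb E[-\log\mu(B(X,\varepsilon))]=nh(U)+o(n)$. □

### A.2 Proof of Theorem 3.1

**Upper bound.** Let $\Delta_n=\mathbb E[X\mid U_{-n:-1}]-\mathbb E[X\mid U_{-n+1:-1}]$. These are martingale differences with $\|\Delta_n\|\le RL^{n-1}$, so

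$$C=\mathbb EX\otimes\mathbb EX+\sum_{n\ge1}\sum_{|w|=n}p_w\,\Delta_n(w)\otimes\Delta_n(w).$$

By (4),

$$\operatorname{tr}C^q\le1+\sum_{n\ge1}(RL^{n-1})^{2q}\sum_{|w|=n}p_w^q.$$

For $q=q(D)$ we have $2q=(1-q)D$, so the series converges if $h_q(U)<D|\log L|$. This proves (i).

**Step 1: the network.** Divide the neurons into classes, with class $\alpha$ occupying a fraction $\pi_\alpha$ of the network. Each neuron of class $\alpha$ receives $\sum_{\alpha'}w_{\alpha\alpha'}\bar x_{\alpha'}$, where $\bar x_{\alpha'}$ is a class average. Then $\|W\|$ is the norm of the matrix

$$\big(\sqrt{\pi_\alpha}\,w_{\alpha\alpha'}/\sqrt{\pi_{\alpha'}}\big)_{\alpha,\alpha'}. \tag{5}$$

*Delay classes* are indexed by $j\ge1$. Put $\epsilon_j=\tanh(1/j)$. Class $1$ receives the input with weight one. Class $j+1$ receives class $j$ with weight $1/((j+1)\epsilon_j)$. Thus class $j$ holds $\epsilon_ju_{-j}$. Write $E_j=\pi_j\epsilon_j^2$, and set

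$$\pi_{j+1}=L^2\big((j+1)^2-1\big)E_j.$$

Then $E_{j+1}/E_j=L^2(1+O(j^{-2}))$, so $E_j\asymp L^{2j}$.

*Feature classes* are indexed by $n\ge1$, $s\in\{\pm1\}^n$ and $z\in\{-n-1,-n+1,\dots,n-1\}$. Their pre-activation is

$$(n+1)\Big(\sum_{j\le n}s_j\bar x_j/\epsilon_j-z\Big).$$

The classes with a given $n$ share the mass $m_n=\eta L^{2n}(n+1)^{-4}$ equally.

Only delay classes give nonzero columns of (5). These columns are orthogonal, by averaging over $s$. Column $j$ has squared norm

$$L^2\big(1-(j+1)^{-2}\big)+E_j^{-1}\sum_{n\ge j}m_n(n+1)^2.$$

For small $\eta$, this is strictly less than $L^2$ for every $j$. The masses are summable. Rescale them to total at most one, which leaves (5) unchanged.

To obtain finite networks, keep the classes with $j,n\le J$, give each $\lfloor N\pi_\alpha\rfloor$ neurons, and leave the other neurons at zero. For $N$ large in terms of $J$, the strict inequalities give $\|W\|\le L$. Retained classes receive nothing from omitted ones, so the normalized kernels converge as $J\to\infty$.

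The limit fades at rate $L$. A disagreement at lag $j$ contributes $4E_j$ to the squared distance. Lemma A.1 therefore gives the stated information dimension.

**Step 2: the kernel.** Fix $n$. For $l\in\{-n,-n+2,\dots,n\}$, define the square matrices

$$Q_{zl}=\tanh((n+1)(l-z)),\qquad Q^0_{zl}=\operatorname{sign}(l-z).$$

For any vector $y$ we have $(Q^0y)_z-(Q^0y)_{z+2}=2y_{z+1}$, with the convention $(Q^0y)_{n+1}=-(Q^0y)_{-n-1}$. Hence $\|Q^0y\|\ge\|y\|$. Also $\|Q-Q^0\|\le2(n+1)e^{-2(n+1)}<1/2$. Therefore

$$Q^\top Q\succeq\tfrac14I\succeq\frac1{4(n+1)}\big(e^{i\pi(l-l')/4}\big)_{l,l'}.$$

Let $w=(u_{-2},\dots,u_{-n-1})$, and define $w'$ likewise from $u'$. Level $n$ contributes

$$\frac{m_n}{n+1}\,\mathbb E_s(Q^\top Q)_{\langle s,w\rangle,\langle s,w'\rangle}$$

to $\kappa(u,u')$, where $s$ is uniform. Since

$$\mathbb E_se^{i\pi\langle s,w-w'\rangle/4}=\prod_j\cos\frac{\pi(w_j-w_j')}4=\mathbf 1\{w=w'\},$$

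we obtain $\kappa\succeq\frac\eta4(n+1)^{-6}L^{2n}\mathbf 1\{w=w'\}$.

**Step 3: the spectrum.** The kernel $\mathbf 1\{w=w'\}$ has eigenvalues $p_w$. So for every $n$,

$$\operatorname{tr}C^q\ge\Big(\frac\eta4(n+1)^{-6}L^{2n}\Big)^q\sum_{|w|=n}p_w^q.$$

Since $h_q$ is nonincreasing in $q$, every $D<d^*(U,L)$ satisfies $h_{q(D)}(U)>D|\log L|$. For $q=q(D)$ the right side is then unbounded in $n$. □

### A.3 Proof of Proposition 4.1

**Step 1: finite horizon.** We use the standard conditioning method (cf. [1]). Run two input sequences for $t$ steps. List in time order the states $y_1,\dots,y_{2t}$ to which $W$ is applied. Successively choose orthonormal vectors $e_i$ with

$$y_j=\sqrt N\sum_{i\le j}\alpha_{ji}e_i,\qquad|\alpha_{ji}|\le1.$$

Each $e_i$ is determined by $W_{\rm in},We_1,\dots,We_{i-1}$. In the Gaussian case, rotation invariance shows that the vectors $\sqrt NWe_i/g$ are independent standard Gaussian vectors $G_i$, independent of $W_{\rm in}$. In the orthogonal case they have the law of the Gram–Schmidt orthogonalization of such vectors, scaled to length $\sqrt N$. This differs from $G_i$ by $O_{\mathbb P}(1)$ in norm. In both cases,

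$$Wy_j=g\sum_i\alpha_{ji}G_i+O_{\mathbb P}(1).$$

Apply the uniform law of large numbers over the compact set of arrays $(\alpha_{ji})$. If states $y,y'$ receive symbols $s,s'$, the normalized inner product of their successors is $\mathbb E[\tanh z\tanh z']+o_{\mathbb P}(1)$. Here $(z,z')$ is centered Gaussian with covariance $g^2\langle y,y'\rangle/N+\sigma^2ss'$ and the corresponding variances. By induction, the inner products converge to the solution of this recursion.

**Step 2: infinite horizon.** Let $\phi_k$ be the coefficients of $\tanh(\sqrt vZ)$ in the orthonormal Hermite basis. They vanish for even $k$. Put

$$\beta_0=\sigma^2/v,\qquad\beta_k=g^2\phi_k^2/v\quad(k\ge1).$$

By (3) and Parseval's identity, $\sum_{k\ge0}\beta_k=1$ and $\sum_kk\beta_k=e^{2\chi}$.

Write $a_n=u_{-n}u'_{-n}$, and let $\tau$ be the shift $(\tau f)(a)=f(a_2,a_3,\dots)$. By Mehler's formula, the stationary recursion for the pre-activation correlation $c$ and the state kernel is

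$$c=\beta_0a_1+\sum_{k\ge1}\beta_k(\tau c)^k,\qquad\kappa=\sum_{k\ge1}\phi_k^2c^k. \tag{6}$$

The first equation defines an $e^{2\chi}$-contraction on functions bounded by one, so it has a unique solution there.

The finite-horizon variances increase to $v$. The finite-horizon correlations $c_t$ thus obey (6) with coefficients that converge in $\ell^1$ to $(\beta_k)$. Hence $\|c_{t+1}-c\|_\infty\le e^{2\chi}\|c_t-c\|_\infty+o(1)$, which proves (i). We record that

$$c=\beta_0a_1+(g^2/v)\,\tau\kappa. \tag{7}$$

For orthogonal $W$ with $g<1$, truncating the past changes the normalized state by at most $g^t$, uniformly in $N$. The limits therefore commute. Bounded convergence gives convergence in probability of the traces, and of the integral operators in Hilbert–Schmidt norm. The eigenvalue sequences then converge in $\ell^1$, which proves (ii).

**Step 3: distances.** Let $\mathbf 1=(1,1,\dots)$, and note that $c(\mathbf 1)=1$. If $a_1=-1$, then $1-c(a)\in[2\beta_0,2]$. If $a_1=1$, then $1-c=\psi(1-\tau c)$, where

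$$\psi(x)=\sum_{k\ge1}\beta_k\big(1-(1-x)^k\big).$$

On $(0,2]$ we have $0<\psi(x)\le e^{2\chi}x$. Also $\psi(x)=e^{2\chi}x+O(x^2)$, because $\sum k^2\beta_k<\infty$. The $n$th iterate of $\psi$ is thus $\asymp e^{2n\chi}$, uniformly on $[2\beta_0,2]$. By (7), the squared distance $2(\kappa(\mathbf 1)-\kappa(a))$ has this order when the most recent disagreement is at lag $n$. Lemma A.1 gives (iii). □

### A.4 Proof of Theorem 4.2

#### Reduction to Walsh coefficients

For a finite set $S$ of positive integers, let $a_S=\prod_{n\in S}a_n$. Let $\mathcal P$ be the cone of functions $f=\sum_S\hat f(S)a_S$ with nonnegative summable coefficients. On $\mathcal P$, the order $\preceq$ is coefficientwise, and products and $\tau$ preserve it. Define

$$M=\frac1{1-\beta_1},\qquad\Phi f=\sum_{i\ge0}\beta_1^i\tau^i\Big(\beta_0a_1+\sum_{k\ge3}\beta_k\tau f^k\Big).$$

The map $\Phi$ is monotone and preserves the condition $f(\mathbf 1)\le1$. The iterates $\Phi^n0$ therefore increase to a solution of (6), which must be $c$. Thus $c\in\mathcal P$. Moreover, $c$ and all the iterates satisfy

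$$\beta_1\tau f\preceq f. \tag{8}$$

This paragraph uses only $\chi<0$.

Write $[f]=\sum_S\hat f(S)^q$. Each $a_S$ is a rank-one kernel of trace one. By (4), $\operatorname{tr}C^q\le[\kappa]$ for every input. Equality holds for fair bits, since Walsh functions are then orthonormal. By (7), $\operatorname{tr}C=(v/g^2)(1-\beta_0)$ and

$$\frac{\operatorname{tr}C^q}{(\operatorname{tr}C)^q}\le\frac{[c]-\beta_0^q}{(1-\beta_0)^q},\qquad\text{with equality for fair bits}. \tag{9}$$

#### Estimates for the coefficients

Gaussian integration by parts gives $\phi_k=v^{k/2}\,\mathbb E\tanh^{(k)}(\sqrt vZ)/\sqrt{k!}$. For bounded $g$ and $v\to0$, it follows that

$$\beta_1=g^2(1-2v+O(v^2)),\qquad\beta_3\sim\tfrac23g^2v^2,\qquad\sum_{k\ge3}k\beta_k=O(v^2). \tag{10}$$

For the last estimate, the sum equals $g^2\operatorname{Var}(\operatorname{sech}^2(\sqrt vZ))$.

Now let $(g,\sigma)\to(1,0)$ with $g\le1$. Since $v-\mathbb E\tanh^2(\sqrt vZ)\le\sigma^2$, we have $v\to0$. By (10), $1/M\sim2(1-g)+2v$, and consequently

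$$Mv\le\tfrac12+o(1),\qquad\beta_0\sim\frac1M,\qquad|\chi|\sim\frac1{2M},\qquad v=\frac{\sigma^2}{\beta_0}\sim\sigma^2M. \tag{11}$$

Substituting the last relation into the formula for $1/M$ gives $1/M\asymp\max\{1-g,\sigma\}$. With Proposition 4.1(iii), this proves the claim about $\dim_I(\mu)$. It also shows that

$$\Gamma:=v^{2q}M^{2-q}=\sigma^{4q-\theta(2+q)+o(1)}. \tag{12}$$

For large degrees we use the Fourier representation

$$\operatorname{sech}^2x=\int_{\mathbb R}e^{i\omega x}\nu(\omega)\,d\omega,\qquad\nu(\omega)=\frac{\omega}{2\sinh(\pi\omega/2)}.$$

Put $P_j(t)=e^{-t}t^j/j!$. For even $j$, differentiating $j$ times and taking expectations gives

$$\beta_{j+1}=\frac{g^2}{j+1}\Big(\int_{\mathbb R}P_j(v\omega^2)^{1/2}\nu(\omega)\,d\omega\Big)^2. \tag{13}$$

Since $3<\pi$, the integral $\int e^{3|\omega|/2}\nu(\omega)\,d\omega$ is finite. Hence, for $j\ge2$,

$$\beta_{j+1}\le Ke^{-3\omega_j}P_j(v\omega_j^2)\le K(jv)^j, \tag{14}$$

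where $\omega_j$ maximizes $e^{-3\omega}P_j(v\omega^2)$ over $\omega>0$. The second inequality uses $\omega^{2j}e^{-3\omega}\le(2j/3e)^{2j}$ and $j!\ge(j/e)^j$. The maximizer solves $2j=2v\omega_j^2+3\omega_j$. For $v\le1/2$, this gives

$$\sqrt{j/2}\le\omega_j\le j. \tag{15}$$

#### Two auxiliary lemmas

Assume $M\ge2$. With $\max\varnothing=0$, put

$$\Omega(S)=\exp\Big(\frac{q\max S}{4M}\Big),\qquad\|f\|_*=\sum_S\hat f(S)^q\Omega(S),\qquad A=\frac3{2q}.$$

On $\mathcal P$, the functional $\|\cdot\|_*$ is monotone, subadditive, submultiplicative and homogeneous of degree $q$. It satisfies $[f]\le\|f\|_*$ and $\|\tau^if\|_*\le e^{qi/(4M)}\|f\|_*$.

Subadditivity alone would charge a factor $M$ for the sum over times in $\Phi$. The first lemma reduces this to $M^q$, which is needed for the exact exponent.

**Lemma A.2 (Summing over times).** *If $f\in\mathcal P$ satisfies (8), then for $k\ge1$,*

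$$\Big\|\sum_{i\ge0}\beta_1^i\tau^{i+1}f^k\Big\|_*\le K_q\,kM^q\|f^k\|_*.$$

*Proof.* Let $B=\lceil M/k\rceil$. For $0\le r<B$ we have $rk\le M$, so (8) gives

$$\tau^rf^k\preceq\beta_1^{-M}f^k\preceq4f^k.$$

Grouping the indices into blocks of length $B$ bounds the sum by $4B\sum_{l\ge0}\beta_1^{lB}\tau^{lB+1}f^k$. Since $\beta_1\le e^{-1/M}$, its $\|\cdot\|_*$ value is at most

$$K_qB^q\sum_{l\ge0}e^{-3qlB/(4M)}\|f^k\|_*\le K_qB^{q-1}M\|f^k\|_*.$$

Finally, $B^{q-1}M\le k^{1-q}M^q$. □

High powers need a better estimate than submultiplicativity. The second lemma uses the fact that $n$ binary variables support only $2^n$ Walsh functions.

**Lemma A.3 (Exponentials).** *Let $f\in\mathcal P$ satisfy $f(\mathbf 1)\le1$ and $\|f\|_*\le AM^{1-q}$. For $t=yM>0$,*

$$\|e^{t(f-1)}\|_*\le(1+y)^q(1+AMy^q)\,e^{AMG(y)},$$

*where $G(y)=y^q$ for $y\le1$ and $G(y)=\sqrt y$ for $y\ge1$.*

*Proof.* Let $n=\lfloor4M\log\max\{1,y\}\rfloor$. Write $f=f_1+f_2$, where $f_1$ contains the terms with $\max S\le n$.

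The function $e^{tf_1}$ has at most $2^n$ nonzero coefficients, whose sum is $e^{tf_1(\mathbf 1)}$. By Hölder's inequality,

$$\|e^{tf_1}\|_*\le(1+y)^q\,2^{n(1-q)}e^{qtf_1(\mathbf 1)}.$$

Put $x_S=t\hat f_2(S)$. Then

$$e^{tf_2}=\prod_S(\cosh x_S+a_S\sinh x_S)\preceq e^{tf_2(\mathbf 1)}\prod_S(1+x_Sa_S).$$

Expand the last product. The weight $\Omega$ of a symmetric difference of one or more sets is at most the sum of their weights. Therefore

$$\Big\|\prod_S(1+x_Sa_S)\Big\|_*\le\Big(1+\sum_Sx_S^q\Omega(S)\Big)\prod_S(1+x_S^q)\le(1+AMy^q)\,e^{t^q[f_2]}.$$

Every set occurring in $f_2$ has $\Omega(S)\ge\max\{1,y\}^q$. Hence $t^q[f_2]\le AM\min\{1,y\}^q$.

Multiply the bounds and use $f_1(\mathbf 1)+f_2(\mathbf 1)\le1$. For $y\le1$ we have $n=0$, and the claim follows. For $y>1$, the remaining exponent is at most

$$AM+4M(1-q)(\log2)\log y\le AM\sqrt y.$$

Here we used $\log y\le2(\sqrt y-1)$ and $8(1-q)\log2\le A$. The latter holds because $q(1-q)\le1/4$. □

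#### The critical exponent

Consider any sequence $(g,\sigma)\to(1,0)$, with $g\le1$, along which $\theta\to\theta_0\in[0,1]$. Put

$$q_0=\frac{2\theta_0}{4-\theta_0}.$$

**Step 1: if $q>q_0$, then eventually $[c]\le AM^{1-q}$.** By (12), $\Gamma$ is eventually at most a fixed positive power of $\sigma$. The same holds for $\rho:=v^qM^{1-q}$, since $M^q\rho^2=\Gamma$.

Let $f\in\mathcal P$ satisfy (8), $f(\mathbf 1)\le1$ and $\|f\|_*\le AM^{1-q}$. We show that $\|\Phi f\|_*\le AM^{1-q}$. All estimates below are uniform in $f$.

By (11), the linear part of $\Phi f$ contributes

$$\beta_0^q\sum_{i\ge0}\beta_1^{qi}e^{q(i+1)/(4M)}=\Big(\frac4{3q}+o(1)\Big)M^{1-q}.$$

By Lemma A.2, the remaining part contributes at most

$$K_q\|f\|_*\;M^q\sum_{j\ge2}(j+1)\|\beta_{j+1}f^j\|_*. \tag{16}$$

Split this sum at $J=\log^3(1/\sigma)$.

*Degrees $j\le J$.* By (14) and submultiplicativity, $\|\beta_{j+1}f^j\|_*\le K(Aj\rho)^j$. Since $J\rho\to0$, these terms sum to $O(J^3\rho^2)$. Multiplication by $M^q$ gives $O(J^3\Gamma)=o(1)$.

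*Degrees $j>J$.* Put $t=v\omega_j^2$ and $y=t/M$. By (14),

$$\beta_{j+1}f^j\preceq Ke^{-3\omega_j}e^{-t}\frac{(tf)^j}{j!}\preceq Ke^{-3\omega_j}e^{t(f-1)}.$$

Note that $M\sqrt y=\omega_j\sqrt{Mv}$ and $My^q=\rho\,\omega_j^{2q}$. We claim that eventually, for all $j\ge2$,

$$AMG(y)\le\tfrac52q\,\omega_j. \tag{17}$$

- If $\theta_0=1$, then $q>2/3$. Hence $G(y)\le\sqrt y$ and $A<9/4$. By (11), $A\sqrt{Mv}\le1.6<5q/2$ eventually.
- If $\theta_0<1$, then $Mv\sim\sigma^2M^2\to0$. When $y\ge1$ or $q\ge1/2$, we have $MG(y)\le\omega_j\sqrt{Mv}$. Otherwise $MG(y)\le\rho\,\omega_j$, because $\omega_j\ge1$. Both bounds are $o(\omega_j)$.

This proves (17). Lemma A.3 and (15) now give

$$\|\beta_{j+1}f^j\|_*\le K_qj^4e^{-q\omega_j/2}\le K_qj^4e^{-q\sqrt j/3}.$$

The sum over $j>J$ in (16) is therefore smaller than every power of $\sigma$, while $M=O(1/\sigma)$.

Thus (16) is $o(M^{1-q})$. Since $4/(3q)<A$, we obtain $\|\Phi f\|_*\le AM^{1-q}$ eventually. By induction this holds for all the iterates $\Phi^n0$, and by monotone convergence it holds for $c$.

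**Step 2: if $q<q_0$, then eventually $[c]=\infty$.** Let $B=\lceil M\rceil$ and $\ell=a_1+\dots+a_B$. Note that $\beta_1^B\ge1/16$. From $c=\Phi c$,

$$c\succeq\beta_0\beta_1^B\ell,\qquad c\succeq\beta_3\sum_{i=0}^{B-1}\beta_1^i(\tau^{i+1}c)^3. \tag{18}$$

For $0\le i<B$ and $r=1,2,3$, (8) gives $\tau^{i+1}c\succeq\beta_1^{3B}\tau^{rB}c$. Use a different $r$ for each factor of the cube. Then apply the first inequality of (18) to the factors with $r=1,2$. This yields

$$c\succeq\gamma\,(\tau^B\ell)(\tau^{2B}\ell)(\tau^{3B}c),\qquad\gamma\asymp B\beta_3\beta_0^2\asymp\frac{v^2}M.$$

The three factors depend on disjoint sets of variables, so $[c]\ge\gamma^qB^2[c]$. By (12), $\gamma^qB^2\asymp\Gamma\to\infty$. As $[c]>0$, this forces $[c]=\infty$.

**Step 3: conclusion.** By (9), for fair bits, along our sequence

$$d_{\rm ro}\to\frac{2q_0}{1-q_0}=\frac{4\theta_0}{4-3\theta_0}.$$

Every sequence has a subsequence on which $\theta$ converges, so (i) follows.

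Since $q_0\le2/3$, Step 1 applies on every such subsequence when $q>2/3$. Combining it with (9), (11) and $A<9/4$ proves (ii).

Finally, Theorem 3.1(i) and Proposition 4.1(iii) give $d_{\rm ro}\le\log2/|\chi|$. A sequence with $g\le1$ and $d_{\rm ro}\to\infty$ would thus have $\chi\to0$. By (3), this forces $g\to1$ and $\sigma^2\le v\to0$, contradicting (ii). This proves (iii). □

### A.5 Proofs of Proposition 5.1 and Corollary 5.2

*Proof of Proposition 5.1.* Let $j\to\infty$ through even integers, and set $v=1/j$. Choose $g$ so that $M=j^{3/2}$, and define $\sigma$ by (3). By (10),

$$g-1\sim v,\qquad\beta_0\sim v^{3/2},\qquad\sigma^2=v\beta_0\sim v^{5/2},\qquad e^{2\chi}=1-v^{3/2}+O(v^2).$$

For large $j$, therefore, $\sigma$ is well defined and $\chi<0$. Also $g-1\sim\sigma^{4/5}$.

For $\omega\in[j,j+1]$ we have $v\omega^2\in[j,j+3]$, so $P_j(v\omega^2)\gtrsim j^{-1/2}$. Since $\nu(\omega)\ge\omega e^{-\pi\omega/2}$, (13) gives $\beta_{j+1}\ge e^{-4j}$ for large $j$.

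Take $B$ and $\ell$ as in Step 2 above. By (6), (8) and (18),

$$c\succeq\beta_{j+1}(\tau c)^{j+1}\succeq\beta_{j+1}(\beta_0\beta_1^B)^j\beta_1^B\,(\tau\ell)^j\,\tau^{B+1}c.$$

The last two factors use disjoint variables. The function $(\tau\ell)^j$ has at least $\binom Bj\ge(M/j)^j$ coefficients of size at least $j!\ge(j/e)^j$. Hence

$$[c]\ge\big(K^{-1}(M/j)^{1-q}\big)^j[c].$$

Since $M/j\to\infty$, each fixed $q<1$ eventually has $[c]=\infty$. Now apply (9). □

*Proof of Corollary 5.2.* For the first sequence, take orthogonal reservoirs with fair bits, $g\uparrow1$ and $\sigma=e^{-1/(1-g)}$. Then $\theta\to0$, and Theorem 4.2(i) applies.

For the second, use Theorem 3.1(ii) with $\mathbb P(U_t=1)=\epsilon$ and $|\log L|=\epsilon^a$, where $0<a<1$. As $\epsilon\to0$,

$$\dim_I(\mu)\sim\epsilon^{1-a}\log(1/\epsilon)\to0.$$

For $q<a$ we have $(1-q)h_q(U)\sim\epsilon^q\gg|\log L|$, so $\liminf d_{\rm ro}\ge2a/(1-a)$. Take a diagonal sequence with $a\uparrow1$. □

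### A.6 Proof of Proposition 6.1

By Theorem 3.1(i), $d_{\rm ro}$ is finite. Put $q_*=q(d_{\rm ro})$. The claimed exponent is $-1/(1+q_*)$.

**Upper bound.** We use the following consequence of [12, Theorem 1]. Consider a well-specified linear model with $n$ i.i.d. features of norm at most one, unit noise variance and $\|w_\star\|\le1$. Ridge regression with parameter $\lambda\ge1/n$ has expected excess risk at most $4\lambda+2d_{\rm eff}(\lambda)/n$.

Fix $q\in(q_*,1)$ and $m=\lceil\log^2T\rceil$. Let $\bar X_t$ be the conditional expectation of $X_t$ given its last $m$ inputs. Then $\|X_t-\bar X_t\|\le RL^m$, and the second-moment operator of $\bar X_t$ is at most $C$. At times $m,2m,\dots$, we obtain $n=\lfloor T/m\rfloor$ i.i.d. features $\bar X_t$.

Replacing $X_t$ by $\bar X_t$ in the responses changes the law of the data by at most $\sqrt T\,RL^m$ in total variation, by Pinsker's inequality. This is smaller than every power of $1/T$. Apply ridge regression to the retained features and clip its predictions to $[-1,1]$, so that the loss is bounded. By (2), the choice $\lambda=n^{-1/(1+q)}$ gives $\mathcal R_T=O(n^{-1/(1+q)})$. Let $q\downarrow q_*$.

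**Lower bound.** Fix $q\in(0,q_*)$. For infinitely many $k$ we have $\lambda_k\ge k^{-1/q}$. Otherwise $\operatorname{tr}C^{q'}$ would be finite for $q<q'<q_*$. For such $k$, let $T=\lceil k^{1+1/q}\rceil$. With $e_j$ the eigenvectors of $C$, consider

$$w_s=\sum_{j\le k}\frac{s_j}{\sqrt{4T\lambda_j}}\,e_j,\qquad s\in\{\pm1\}^k.$$

These vectors have norm at most one. The functions $\langle e_j,X\rangle/\sqrt{\lambda_j}$ are orthonormal. By stationarity, changing one sign changes the law of the data by exactly $1/2$ in Kullback–Leibler divergence, hence by at most $1/2$ in total variation.

We conclude by Assouad's argument [18]. Under a uniform choice of $s$, any estimator gets each sign wrong with probability at least $1/4$. Each wrong sign costs at least $1/(4T)$ in squared error. Therefore

$$\mathcal R_T\ge\frac{k}{16T}\gtrsim T^{-1/(1+q)}$$

for infinitely many $T$. Let $q\uparrow q_*$. □
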